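# Minimizing Conditional Value-at-Risk with Finitely Many Trading Dates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find, up to an error $O(1/n)$, the value of the $n$-period problem

$$\inf CVaR_\lambda(X_n)\quad\text{subject to}\quad E[X_n]\ge z,\quad x_d\le X_j\le x_u,\quad 0\le j\le n.$$

The market is driven by bounded i.i.d. shocks, is in general incomplete, and approximates a Black-Scholes model. We assume that $x_u=\infty$, or that $z$ lies in the range where the continuous-time optimum of Li and Xu takes three values. For equally spaced dates, the value differs from the continuous-time value by an explicit skewness term of order $n^{-1/2}$ and an explicit incompleteness term of order $(\log n)/n$. For one risky asset with zero skewness, the effect is that of losing $\frac14(\text{kurtosis}-1)\log n$ of the $n$ periods.

The result follows from an expansion that holds for concave utilities whose conjugate has power growth, with no smoothness assumption. The incompleteness term is an entropy. Its logarithmic rate is determined by the Rényi information dimension, when this exists, of a measure attached to the optimal payoff. On a quadratic time grid the logarithmic term is absent.

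**Key Words:** Conditional Value-at-Risk, portfolio selection, discrete trading, incomplete market, convex duality, rate of convergence, information dimension

**JEL Classification:** G11, G32, C61

**Mathematics Subject Classification (2020):** 91G10, 93E20, 60F05, 94A17

## 1 Introduction to the Main Problem

Rockafellar and Uryasev [16] reduced the one-period minimization of Conditional Value-at-Risk (CVaR) over finitely many scenarios to a linear program. Li and Xu [14] solved the mean-CVaR problem in a complete continuous-time market; see Gao et al. [7] and He, Jin and Zhou [11] for related criteria. Their optimal payoff is a sum of digital options, whose hedge is unbounded near the horizon. An investor who trades on $n$ dates usually cannot replicate it. Multi-period versions of the problem are studied by Strub et al. [19] and, numerically, by Dang and Zhou [3]. In this paper we determine how far the $n$-period efficient frontier lies from the continuous-time one.

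There are $d$ risky assets and trading dates $0=t_0<\dots<t_n=T$. With $\Delta_j=t_j-t_{j-1}$, the vector of excess returns in period $j$ is $\sigma(\theta\Delta_j+\sqrt{\Delta_j}\,\xi_j)$, where $\sigma$ is an invertible matrix and $\theta\in\mathbb R^d\setminus\{0\}$. We express wealth in time-$T$ money and absorb $\sigma\sqrt{\Delta_j}$ into the position. Then

$$X_j=X_{j-1}+h_j\cdot(\theta\sqrt{\Delta_j}+\xi_j),\qquad X_0=x_r,$$

where $h_j$ is an integrable function of $\xi_1,\dots,\xi_{j-1}$.

**Assumption 1.1** *The $\xi_j$ are independent copies of a vector $\xi$ with mean zero, identity covariance and $|\xi|\le K$. The dates form the **uniform grid** $t_j=jT/n$ or the **quadratic grid** $t_j=T-T(1-j/n)^2$.*

Some bound on the shocks is needed. With Gaussian shocks, only the riskless portfolio respects a lower bound on wealth.

For $0<\lambda<1$ and $-\infty<x_d<x_r<x_u\le\infty$, the **Main Problem** is

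$$\mathcal C_n=\inf_h CVaR_\lambda(X_n)\quad\text{subject to}\quad E[X_n]\ge z,\quad x_d\le X_j\le x_u\ \text{a.s. for all } j,\tag{1}$$

where, as in [16],

$$-CVaR_\lambda(X)=\sup_{x\in\mathbb R}\big(x-\lambda^{-1}E[(x-X)^+]\big).\tag{2}$$

Our expansions depend on the market through three numbers. Put $e=\theta/|\theta|$, and let $\omega=e\cdot\xi$ be the standardized return of the tangency portfolio. Define

$$\chi=E[\omega^2\xi],\qquad \zeta=\omega^2-1-\chi\cdot\xi,\qquad \Theta=|\theta|^2T,\qquad \gamma=E[\omega^3],\qquad \kappa=E[\zeta^2].$$

Thus $\zeta$ is the part of the squared return that cannot be hedged, and

$$E[\zeta]=0,\qquad E[\zeta\xi]=0,\qquad E[\omega^2\zeta]=\kappa.\tag{3}$$

For one asset, $\kappa=\text{kurtosis}-\text{skewness}^2-1$, which vanishes exactly when the model is binomial.

The limiting Black-Scholes market has pricing density $Z=\exp(\sqrt\Theta\,G-\Theta/2)$. Throughout, $G$ denotes a standard normal variable. Write $\mathcal C(\Theta)$ for the continuous-time value of (1). Let $z^*$ be the mean of the CVaR minimizer without a return constraint, and let $\bar z$ be the supremum of the attainable means. Li and Xu [14, Proposition 2.14, Theorems 2.15–2.17] describe $\mathcal C(\Theta)$ through a payoff

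$$\hat X=x_d\mathbb I_{\{Z>a\}}+\hat x\,\mathbb I_{\{b\le Z\le a\}}+x_u\mathbb I_{\{Z<b\}},\qquad x_d<\hat x<x_u,$$

which satisfies

$$E[Z\hat X]=x_r,\qquad P(Z>a)+\frac{E[(Z-b)\mathbb I_{\{b\le Z\le a\}}]}{a-b}=\lambda.\tag{4}$$

We treat their two principal cases.

- **Three-Line Case:** $x_u<\infty$ and $z^*<z<\bar z$. Here $0<b<a<\infty$, $E[\hat X]=z$, and $\hat X$ is optimal.
- **Two-Line Case:** $x_u=\infty$ and $z$ is arbitrary. Here $b=0<a<\infty$, the last term of $\hat X$ is absent, and $\mathcal C(\Theta)=CVaR_\lambda(\hat X)$. The infimum is not attained when $z>z^*$.

Formula (2) and a multiplier $\beta\ge0$ for the return constraint divide the Main Problem into two steps.

**Step 1: Maximization of Expected Utility.** Find $u_n=\sup_hE[U(X_n)]$ for a concave function $U$, in particular for

$$U_{x,\beta}(X)=x-\lambda^{-1}(x-X)^++\beta X\ \text{ on }[x_d,x_u],\qquad U_{x,\beta}=-\infty\ \text{ elsewhere}.\tag{5}$$

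**Step 2: Minimization of CVaR.** Optimize over $x$ and $\beta$.

The answer is simplest on the uniform grid with $\gamma=0$. In both cases,

$$\mathcal C_n=\mathcal C(\Theta_n)+O(1/n),\qquad \Theta_n=\Theta\Big(1-\frac\kappa4\,\frac{\log n}{n}\Big).\tag{6}$$

Discrete trading therefore costs $(\kappa/4)\log n$ periods, a number that does not depend on $\lambda$, $z$ or the bounds. This way of measuring a loss is the deficiency of Hodges and Lehmann [12]. For a general utility, the number is multiplied asymptotically by one minus an information dimension, when that dimension exists.

The closest earlier result for Step 1 is that of Kreps and Schachermayer [13]. They prove convergence of optimal expected utility for bounded i.i.d. log-returns and smooth utilities with asymptotic elasticity below one. Rogers [17] estimates the cost of discrete rebalancing for power utility. Binomial markets are complete, so the question there is one about option prices, whose errors are analysed by Walsh [20]. We know of no earlier sharp rate for mean-CVaR, or for general nonsmooth utilities, in incomplete approximating markets.

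Much more is known about tracking a given payoff, beginning with Bertsimas, Kogan and Lo [1]. For a digital option, the $L^2$ tracking error on the uniform grid has order $n^{-1/4}$ (Gobet and Temam [9]). Refining the grid near maturity is an idea of Geiss [8]. The combination of kurtosis and squared skewness appears in the hedging results of Černý, Denkl and Kallsen [2] and Fukasawa [6]. Our proof also uses Lindeberg's replacement method and de Bruijn's identity (Stam [18]). Guionnet and Shlyakhtenko [10] connect that identity with the dimension of a measure.

Section 2 contains the statements and the construction of a nearly optimal strategy. The proofs are in Section 3, and Section 4 names the questions left open.

## 2 Solution to the Main Problem

### 2.1 Step 1: Concave Utility

Let $U:\mathbb R\to[-\infty,\infty)$ be concave and upper semicontinuous. Assume that its conjugate $V(y)=\sup_x(U(x)-xy)$ satisfies, for some $p\ge1$ and $A\ge1$,

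$$|V(y)|\le A(y^p+y^{-p}),\qquad y>0.\tag{7}$$

The function $v(y)=E[V(yZ)]$ is smooth and convex. Assume that there is a point $\hat y$ with

$$v'(\hat y)=-x_r,\qquad 1/A\le\hat y\le A,\qquad R:=\hat y^2v''(\hat y)\ge1/A.\tag{8}$$

For a single utility and $A$ large enough, (8) only says that $V$ is not affine and that the budget equation has a solution. The continuous-time value is $u(\Theta)=v(\hat y)+x_r\hat y$, and it is attained by the payoff $-V'(\hat yZ)$.

**Definition 2.1** *Let $\mu$ be the image of the measure $y\,V''(dy)$ under $y\mapsto\log y$. Let $g$ be the normal density of $\log(\hat yZ)$, so that $R=\int g\,d\mu$. Define the probability measure $\nu=g\mu/R$ and its entropy at scale $n^{-1/2}$,*

$$H_n(\nu)=-\sum_{i\in\mathbb Z}\nu_i\log\nu_i,\qquad \nu_i=\nu\big([i/\sqrt n,(i+1)/\sqrt n)\big).$$

*The **information dimension** of Rényi [15] is $\dim\nu=\lim 2H_n(\nu)/\log n$, when the limit exists.*

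The measure $\nu$ records where the optimal payoff changes as a function of $\log(\hat yZ)$. Its atoms correspond to the jumps of the payoff.

**Theorem 2.2 (Solution to Step 1)** *Suppose that Assumption 1.1, (7) and (8) hold. On the uniform grid,*

$$u_n=u(\Theta)-\frac{\gamma\,\Theta^{3/2}\,\hat y^3v'''(\hat y)}{6\sqrt n}-\frac{\kappa\,\Theta R}{8n}\big(\log n-2H_n(\nu)\big)+O(1/n).\tag{9}$$

*On the quadratic grid the same formula holds with the term in $\gamma$ multiplied by $4\sqrt2/5$ and the term in $\kappa$ deleted. In both cases the error is at most $C/n$ for $n\ge n_0$, where $C$ and $n_0$ depend only on $K,\Theta,p,A$.*

**Corollary 2.3** *In Theorem 2.2, take the uniform grid and suppose that $\gamma=0$. Put $\delta_n=\frac\kappa4(\log n-2H_n(\nu))$. Then, with the same uniformity,*

$$u_n=u\big(\Theta(1-\delta_n/n)\big)+O(1/n),\qquad -C\le\delta_n\le\tfrac\kappa4\log n.$$

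*If $\dim\nu$ exists, then*

$$\lim_{n\to\infty}\frac n{\log n}\big(u(\Theta)-u_n\big)=\frac{\kappa\,\Theta R}8\,(1-\dim\nu).$$

*If $\nu$ has a bounded density, then $u_n=u(\Theta)+O(1/n)$.*

Every compactly supported probability measure $\nu$ arises from some utility, by taking $\mu=\nu/g$. Hence every dimension in $[0,1]$ occurs.

### 2.2 Step 2: Conditional Value-at-Risk

Let $\varphi$ be the standard normal density and put $d_t=(\log t-\Theta/2)/\sqrt\Theta$. Define

$$c_a=\frac{\sqrt\Theta\,(\hat x-x_d)\,\varphi(d_a)}{\lambda(a-b)},\qquad c_b=\frac{\sqrt\Theta\,(x_u-\hat x)\,\varphi(d_b)}{\lambda(a-b)}.$$

In the Two-Line Case, all terms containing $c_b$ are omitted.

**Theorem 2.4 (Solution to Step 2)** *Suppose that Assumption 1.1 holds. In the Three-Line Case and in the Two-Line Case, on the uniform grid,*

$$\mathcal C_n=\mathcal C(\Theta)+\frac{\gamma}{6\sqrt n}\Big(c_a(d_a-\sqrt\Theta)+c_b(d_b-\sqrt\Theta)\Big)+\frac{\kappa\,(c_a+c_b)}8\,\frac{\log n}n+O(1/n).\tag{10}$$

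*If also $\gamma=0$, then (6) holds. On the quadratic grid, (10) holds with the term in $\gamma$ multiplied by $4\sqrt2/5$ and the term in $\kappa$ deleted.*

Li and Xu also ask about general law-invariant risk measures. Write $q_X$ for the quantile function of $X$, and consider

$$\rho(X)=\sup_{\psi\in\Psi}\Big(-\int_0^1q_X(t)\psi(t)\,dt-\mathrm{pen}(\psi)\Big).\tag{11}$$

Here $\Psi$ is a nonempty, convex, $L^1$-closed set of nonincreasing probability densities on $(0,1)$ with a common upper bound, and $\mathrm{pen}:\Psi\to\mathbb R$ is convex and lower semicontinuous. This is the usual form of a law-invariant convex risk measure [5], restricted to uniformly bounded spectra. The next theorem shows that no member of this class loses more periods than CVaR does.

**Theorem 2.5 (Law-Invariant Risk Measures)** *Suppose that Assumption 1.1 holds with the uniform grid, that $\gamma=0$, and that $x_u<\infty$. Fix $\beta>0$ and $\rho$ as in (11). Let $W_n$ and $W(\Theta)$ be the suprema of $\beta E[X]-\rho(X)$ over attainable payoffs in $[x_d,x_u]$, with $n$ periods and in continuous time respectively. Then, for large $n$,*

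$$W(\Theta_n)-C/n\le W_n\le W(\Theta)+C/n.$$

*For $\rho=CVaR_\lambda$ we have $W_n=W(\Theta_n)+O(1/n)$.*

**Example 2.6** In the Black-Scholes example of [14], take $\Theta=4.5$, $\lambda=0.05$, $x_d=0$, $x_u=30$ and $z=25$. Li and Xu find $\hat x=19.5734$, $a=12.5785$, $b=0.1326$ and $\mathcal C(\Theta)=-14.8405$. With rounded coefficients, the two corrections in (10) are

$$-\frac{10.03\,\gamma}{\sqrt n}\qquad\text{and}\qquad 3.53\,\kappa\,\frac{\log n}n.$$

Both vanish for the symmetric binomial tree. A trinomial shock with values $0,\pm\sqrt3$ and probabilities $\frac23,\frac16,\frac16$ has $\gamma=0$ and $\kappa=2$, so it costs $\frac12\log n$ periods.

### 2.3 A Nearly Optimal Strategy

The obstacle to a Taylor expansion is that the relative derivatives of the continuous-time value are unbounded. We remove it by first smoothing $V$ with a kernel that has polynomial tails on the scale of one period. All later errors are then controlled pointwise by the curvature of the smoothed function.

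From now on $n$ is large, and the constants $c,C,C_j$ are as in Theorem 2.2. Write

$$D=y\frac d{dy},\qquad D_j=y^j\frac{d^j}{dy^j}=D(D-1)\cdots(D-j+1),\qquad P_sF(y)=E\big[F(ye^{\sqrt sG-s/2})\big].$$

These operators commute, and $\partial_sP_s=\frac12D_2P_s$.

Let $\alpha=1$ on the uniform grid and $\alpha=2$ on the quadratic grid, and put $\varepsilon_0^2=\Theta n^{-\alpha}$. An integer $M\ge3$ will be fixed in Lemma 2.8. Put $N=n+M$ and label the date $t_j$ by $k=N-j$, so that $k$ runs down from $N$ to $M$. Define

$$s_k=\varepsilon_0^2\big(M^\alpha+(k-M)^\alpha\big),\quad \varepsilon_k^2=s_{k+1}-s_k,\quad \Lambda_k=\sqrt{\frac{\log k}{s_k}},\quad \eta_k=\sqrt{\frac{\log k}k}.$$

From label $k+1$ to label $k$, wealth changes by $h\cdot(\varepsilon_ke+\xi)$. The $\varepsilon_k$ are nondecreasing, and for $n\ge M$,

$$\tfrac12\varepsilon_0^2k^\alpha\le s_k\le\min(\varepsilon_0^2k^\alpha,2\Theta),\quad \varepsilon_k^2\le\min\Big(\frac{4s_k}k,\frac{2\Theta}n\Big),\quad \Lambda_k\ge c,\quad \varepsilon_k\Lambda_k\le2\eta_k.\tag{12}$$

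Let $\ell$ be a random variable with density

$$q(w)\ \propto\ \big(1+w^2/\varepsilon_0^2\big)^{-2}\,\frac{e^{-w/2}}{\cosh((p+2)w)}.$$

By symmetry $E[e^\ell]=1$. Set $V_0(y)=E[V(ye^\ell)]$ and

$$v_k=P_{s_k}V_0,\quad r_k=D_2v_k,\quad \tau_k=\frac\gamma6\sum_{l=M}^{k-1}\varepsilon_l^3,\quad f_k=v_k-\tau_kD_3v_k,\quad \tilde f_k=f_k-Df_k.$$

The function $f_k$ is an approximate dual value. The corresponding primal value at wealth $-f_k'(y)$ is $\tilde f_k(y)$.

Call a positive function $\bar F$ **tempered** if, for all $y>0$ and $w\in\mathbb R$,

$$\bar F(ye^w)\le(1+|w|/\varepsilon_0)^4e^{(p+3)|w|}\bar F(y).$$

**Lemma 2.7** *If $\bar F$ is tempered, $|F|\le\bar F$ and $3\varepsilon_0^2\le s\le2\Theta$, then*

$$|D^jP_sF|\le C_j\Big(\frac{\log(s/\varepsilon_0^2)}s\Big)^{j/2}P_s\bar F.$$

*Each $r_k$ is tempered, and*

$$|D^jr_k|\le C_j\Lambda_k^jr_k.\tag{13}$$

*Moreover $c\,r_k(y)\le P_tr_k(y')\le C\,r_k(y)$ whenever $0\le t\le\varepsilon_k^2$ and $|y'/y-1|\le(K+2)\varepsilon_k$. None of these constants depends on $M$.*

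Given $y>0$ at label $k+1$, define a dual variable and a position by

$$Y^\circ=y\Big(1-\varepsilon_k\omega-\varepsilon_k^2\,\frac{D_3f_k(y)}{2D_2f_k(y)}\,\zeta\Big),\qquad h=\frac1y\Big(\varepsilon_kD_2f_k(y)\,e-\frac{\varepsilon_k^2}2D_3f_k(y)\,\chi\Big).\tag{14}$$

By (3),

$$E[Y^\circ]=y,\qquad E[Y^\circ(\varepsilon_ke+\xi)]=0.\tag{15}$$

**Lemma 2.8** *There is an integer $M$, depending only on $K,\Theta,p$, such that all $f_k$ are strictly convex and the following hold for $M\le k<N$ and $y>0$.*

1. *There is a unique $Y'>0$ with $-f_k'(Y')=-f_{k+1}'(y)+h\cdot(\varepsilon_ke+\xi)$. Both $Y^\circ$ and $Y'$ lie within $(K+2)\varepsilon_ky$ of $y$, and*
$$|Y^\circ/y-1+\varepsilon_k\omega|\le C\varepsilon_k\eta_k,\qquad |Y'-Y^\circ|\le C\varepsilon_k\eta_k^2\,y.$$

2. *Both $E[f_k(Y^\circ)]-f_{k+1}(y)$ and $E[\tilde f_k(Y')]-\tilde f_{k+1}(y)$ equal $F_k(y)+O\big(\varepsilon_k^2k\eta_k^5r_k(y)\big)$, where*
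$$F_k=-\frac\kappa8\,\varepsilon_k^4\,\frac{(Dr_k)^2}{r_k}+Q_k(D)r_k.$$
*Here $Q_k$ is a polynomial of degree at most four with coefficients $O(\varepsilon_k^4)$, and*
$$|D^jF_k|\le C\varepsilon_k^2k\eta_k^4\,\Lambda_k^jr_k,\qquad 0\le j\le4.\tag{16}$$

Start from a nonrandom point $Y_N=\hat y+O(n^{-1/2})$ and use the successive shocks of the market. Iterating $y\mapsto Y^\circ$ gives the **Dual Chain** $Y_N,\dots,Y_M$. Iterating $y\mapsto Y'$ gives the **Primal Chain**. Along the Primal Chain, $-f_k'(Y_k)$ is a self-financing wealth process with the positions (14).

**Lemma 2.9** *For either chain, $E[r_k(e^wY_k)]\le Ce^{p|w|}$ for all $w\in\mathbb R$. If $|D^jF|\le\Lambda_k^jr_k$ for $0\le j\le4$, then*

$$\big|E[F(Y_k)]-P_{s_N-s_k}F(\hat y)\big|\le Ck\eta_k^3.$$

**Lemma 2.10** *We have $0\le H_n(\nu)\le\frac12\log n+C$. Put*

$$S_n=\sum_{k=M}^{N-1}\varepsilon_k^4\,P_{s_N-s_k}\big[(Dr_k)^2/r_k\big](\hat y).$$

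*On the uniform grid, $S_n=\frac{\Theta R}n\big(\log n-2H_n(\nu)\big)+O(1/n)$. On the quadratic grid, $S_n=O(1/n)$.*

## 3 Proofs

**Proof of Lemma 2.7.** Put $m=s/\varepsilon_0^2$ and $w=\sqrt sG-s/2$. Differentiating the Gaussian kernel gives

$$D^jP_sF(y)=s^{-j/2}E\big[\mathrm{He}_j(G)F(ye^w)\big],$$

where $\mathrm{He}_j$ is the Hermite polynomial. The event $|G|\le4\sqrt{\log m}$ contributes at most $C_j(\log m)^{j/2}P_s\bar F(y)$ to the expectation.

Temperedness gives $\bar F(ye^w)\le Cm^2e^{C|G|}\bar F(y)$. Since $E[|\mathrm{He}_j(G)|e^{C|G|};|G|>t]\le C_je^{-t^2/4}$, the complementary event contributes at most $C_jm^{-2}\bar F(y)$. Temperedness in the opposite direction, used on $|G|\le1$, gives $P_s\bar F(y)\ge cm^{-2}\bar F(y)$. The first assertion follows.

The kernel satisfies $q(t+w)\le(1+|w|/\varepsilon_0)^4e^{(p+3)|w|}q(t)$. Convexity and (7) give

$$\mu([w,w+1])\le Ce^{p|w|}.\tag{17}$$

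Hence $D_2V_0(y)=\int q(w-\log y)\,\mu(dw)$ is finite, positive and tempered, and so is $r_k=P_{s_k}D_2V_0$. Taking $F=\bar F=D_2V_0$ proves (13).

Finally, (13) yields $|D\log r_k|\le C\Lambda_k$ and $|\partial_t\log P_tr_k|\le C\Lambda_k^2$. Since $\varepsilon_k\Lambda_k\le2$, the last assertion follows. ◇

**Proof of Lemma 2.8.** Write $f,r,\varepsilon,\eta,\Lambda$ for the quantities with index $k$. Functions without an argument are evaluated at $y$. By (12), $\varepsilon\le C\eta$ and $\varepsilon\Lambda\le2\eta$. Since $|\tau_k|\le Ck\varepsilon^3$, (13) gives

$$|D^j(D_2f-r)|\le C_jk\eta^3\Lambda^jr.\tag{18}$$

This also holds for $k=N$. Because $k\eta_k^3\to0$, a large $M$ ensures $r/2\le D_2f\le2r$, and hence strict convexity. On the interval $\mathcal I=\{y':|y'/y-1|\le(K+2)\varepsilon\}$, Lemma 2.7 then gives

$$D_2f\ge c\,r(y),\qquad |D_{j+2}f|\le C_j\Lambda^jr(y).$$

Put $B=D_3f/(2D_2f)$ and $\delta=Y^\circ/y-1=-\varepsilon\omega-\varepsilon^2B\zeta$. Then $|\varepsilon B|\le C\eta$. This proves the first estimate in part 1, and gives $|\delta|\le(K+1)\varepsilon$ when $M$ is large.

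By definition, $f_{k+1}=P_{\varepsilon^2}f-\frac\gamma6\varepsilon^3P_{\varepsilon^2}D_3v_k$. Expand $P_t$ in $t$, and bound the remainders using (13), (18) and $P_tr\le Cr$. As $DD_2=D_3+2D_2$, we obtain

$$f_{k+1}=f+\frac{\varepsilon^2}2D_2f+\frac{\varepsilon^4}8D_2^2f-\frac\gamma6\varepsilon^3D_3v_k+O(\varepsilon^2\eta^3r),\tag{19}$$

$$Df_{k+1}=Df+\frac{\varepsilon^2}2(D_3f+2D_2f)+O(\varepsilon\eta^2r).\tag{20}$$

*Part 1.* Taylor's formula and the identity $\omega^2-\zeta=1+\chi\cdot\xi$ give

$$\begin{aligned}-yf'(Y^\circ)&=-Df-\delta D_2f-\tfrac12\delta^2D_3f+O(\varepsilon\eta^2r)\\&=-Df+\varepsilon\omega D_2f-\tfrac12\varepsilon^2(1+\chi\cdot\xi)D_3f+O(\varepsilon\eta^2r).\end{aligned}$$

Let $X'=-f_{k+1}'(y)+h\cdot(\varepsilon e+\xi)$ be the new wealth. By (14) and (20), $yX'$ has the same expansion. Therefore

$$|X'+f'(Y^\circ)|\le C\varepsilon\eta^2r/y.$$

On $\mathcal I$ we have $f''\ge cr/y^2$. For large $M$, the equation $-f'(Y')=X'$ thus has a solution in $\mathcal I$ with $|Y'-Y^\circ|\le C\varepsilon\eta^2y$. It is unique by strict convexity. No constant so far depends on $M$, and we now fix $M$.

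*Part 2.* By (3),

$$E[\delta]=0,\qquad E[\delta^2]=\varepsilon^2+\kappa\varepsilon^4B^2,$$

$$E[\delta^3]=-\gamma\varepsilon^3-3\kappa\varepsilon^4B+O(\varepsilon^3\eta^2),\qquad E[\delta^4]=\varepsilon^4E[\omega^4]+O(\varepsilon^4\eta).$$

A fourth-order Taylor expansion gives

$$E[f(Y^\circ)]=f+\frac{\varepsilon^2}2D_2f-\frac\gamma6\varepsilon^3D_3f-\frac\kappa8\varepsilon^4\frac{(D_3f)^2}{D_2f}+\frac{E[\omega^4]}{24}\varepsilon^4D_4f+O(\varepsilon^2\eta^3r).$$

Subtract (19), and replace $f$ by $v_k$ in the terms that carry $\varepsilon^4$. By (18), the replacement costs $O(\varepsilon^2k\eta^5r)$. This bound also absorbs the earlier errors, since $k\eta^2\ge1$. Using $D_3v_k=Dr-2r$, we obtain the first claim with

$$Q_k(D)r=\frac\gamma6\varepsilon^3\tau_kD_3^2v_k+\varepsilon^4\Big(\frac{E[\omega^4]}{24}D_4v_k-\frac18D_2^2v_k+\frac\kappa2(D-1)r\Big).$$

The coefficients of $Q_k$ are $O(\varepsilon^4)$ because $k\varepsilon^2\le8\Theta$. By (13),

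$$|D^jF_k|\le C(\varepsilon^4\Lambda^2+k\varepsilon^6\Lambda^4)\Lambda^jr,$$

which gives (16).

The point $Y'$ minimizes $t\mapsto f(t)+X't$. By part 1,

$$\tilde f_k(Y')=f(Y')+X'Y'=f(Y^\circ)+X'Y^\circ+O(\varepsilon^2\eta^4r).$$

By (15), $E[X'Y^\circ]=-Df_{k+1}(y)$. So the second claim follows from the first. ◇

We record some bounds for the remaining proofs. Let $\tilde\ell=\ell+\sqrt{s_M}\,G-s_M/2$, with $\ell$ and $G$ independent. Then $f_M(y)=v_M(y)=E[V(ye^{\tilde\ell})]$. From the form of $q$ and from $s_M=M^\alpha\varepsilon_0^2$,

$$E[e^{\tilde\ell}]=1,\qquad E\big[(1+\tilde\ell^2/\varepsilon_0^2)\,e^{(p+1)|\tilde\ell|}\big]\le C.\tag{21}$$

In particular $E[\tilde\ell]=O(\varepsilon_0^2)$. By (7) and differentiation of the Gaussian kernel,

$$|D^jP_tV(y)|+|D^jP_tv_M(y)|\le C_j(y^p+y^{-p}),\qquad \Theta/2\le t\le\Theta.\tag{22}$$

Since $v_N(y)=P_\Theta v_M(y)=E[v(ye^{\tilde\ell})]$, a second-order expansion in $\tilde\ell$ gives

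$$D^jv_N=D^jv+O(\varepsilon_0^2)\quad\text{on }[\hat y/2,2\hat y].\tag{23}$$

**Proof of Lemma 2.9.** Let $E_l$ denote conditional expectation given the shocks up to label $l+1$. By Lemma 2.8, for either chain the increment $\delta=Y_l/Y_{l+1}-1$ satisfies

$$E_l[\delta]=O(\varepsilon_l\eta_l^2),\qquad E_l[\delta^2]=\varepsilon_l^2(1+O(\eta_l)),\qquad |\delta|\le(K+2)\varepsilon_l.$$

Suppose that $|D^j\Phi|\le C\Lambda_l^jr_l$ for $j\le4$. Then both $E_l[\Phi(Y_l)]$ and $P_{\varepsilon_l^2}\Phi(Y_{l+1})$ equal $(\Phi+\frac12\varepsilon_l^2D_2\Phi)(Y_{l+1})$ up to $O(\eta_l^3r_l(Y_{l+1}))$. As $r_l\le Cr_{l+1}$,

$$\big|E_l[\Phi(Y_l)]-P_{\varepsilon_l^2}\Phi(Y_{l+1})\big|\le C\eta_l^3\,r_{l+1}(Y_{l+1}).\tag{24}$$

The same holds for the sequence $e^wY$, which has the same relative increments. Taking $\Phi=r_l$ gives

$$E[r_l(e^wY_l)]\le(1+C\eta_l^3)\,E[r_{l+1}(e^wY_{l+1})].$$

Since $\sum\eta_l^3<\infty$, the first assertion follows from (22).

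Now put $\Phi_l=P_{s_l-s_k}F$ for $l\ge k$. We claim that $|D^j\Phi_l|\le C\Lambda_l^jr_l$ for $j\le4$. If $l\le2k$, this follows from positivity of $P_s$ and from $\Lambda_k\le C\Lambda_l$. If $l>2k$, then $s_l-s_k\ge s_l/2\ge3\varepsilon_0^2$, and it follows from Lemma 2.7 with $\bar F=r_k$. Summing (24) gives

$$|E[F(Y_k)]-\Phi_N(Y_N)|\le C\sum_{l\ge k}\eta_l^3\le Ck\eta_k^3.$$

Finally, $|\Phi_N(Y_N)-\Phi_N(\hat y)|\le C\Lambda_Nn^{-1/2}\le C\eta_N\le Ck\eta_k^3$. ◇

**Proof of Lemma 2.10.** An integer-valued variable with mean absolute value at most $m$ has entropy at most $\log(1+m)+C$, by comparison with a two-sided geometric law. By (8) and (17), $\nu$ has a bounded first absolute moment. This proves the bound on $H_n(\nu)$.

Write $r=r_M$ and define

$$J(t)=P_{\Theta-t}\big[(DP_tr)^2/P_tr\big](\hat y),\qquad 0\le t\le\Theta.$$

Then $S_n=\sum_k\varepsilon_k^4J(s_k-s_M)$. By the Cauchy-Schwarz inequality, $J$ is nonincreasing. By (13) and (22), $J(0)\le C/\varepsilon_0^2$.

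*The quadratic grid.* The Hermite formula and Cauchy-Schwarz give

$$\frac{(DP_tr)^2}{P_tr}(y)\le t^{-1}E\big[G^2\,r(ye^{\sqrt tG-t/2})\big].$$

By (22), $J(t)\le C/t$ for $t\le\Theta/2$, and by monotonicity for all $t\le\Theta$. With $i=k-M$ we have $s_k-s_M=i^2\varepsilon_0^2$ and $\varepsilon_k^2=(2i+1)\varepsilon_0^2$. Each of the $n$ terms of $S_n$ is therefore $O(\varepsilon_0^2)=O(n^{-2})$.

*The uniform grid.* Here $\varepsilon_k^2=\varepsilon_0^2=\Theta/n$. By monotonicity,

$$S_n=\frac\Theta n\Big(\int_0^\Theta J(t)\,dt+O(1)\Big).$$

De Bruijn's identity takes the form

$$\frac d{dt}P_{\Theta-t}\big[P_tr\log P_tr\big](\hat y)=-\tfrac12J(t).$$

It follows by differentiation, which is justified by temperedness and (13). Put $R'=P_\Theta r(\hat y)$, so that $R'=R+O(1/n)$ by (23). Let $\pi$ be the probability density $\pi(w)=g(w)r(e^w)/R'$. Then

$$\int_0^\Theta J(t)\,dt=2R'\Big(\int\pi\log\pi-\int\pi\log g\Big).\tag{25}$$

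For a test function $\psi$,

$$\int\psi(w)g(w)r(e^w)\,dw=\int E\big[(\psi g)(w-\tilde\ell)\big]\,\mu(dw).\tag{26}$$

With (17) and (21), this shows that $\pi$ has a bounded second moment. Hence $\int\pi\log g=O(1)$.

Since $r$ is tempered, the oscillation of $\log\pi$ on the cell of length $n^{-1/2}$ containing $w$ is at most $C(1+|w|)$. Replacing $\pi$ by its cell average inside the logarithm gives

$$\int\pi\log\pi=\tfrac12\log n-H_n(\pi)+O(1).\tag{27}$$

It remains to compare $\pi$ with $\nu$. If $\psi$ is 1-Lipschitz and $\psi(0)=0$, then $|(\psi g)'(w)|\le C(1+w^2)g(w)$. By (17) and (21), the right side of (26) differs from $\int\psi g\,d\mu$ by at most

$$C\,E\big[|\tilde\ell|e^{p|\tilde\ell|}\big]\le C\varepsilon_0.$$

By Kantorovich duality, $\pi$ and $\nu$ have a coupling with mean distance $O(n^{-1/2})$. Under this coupling, the difference of the two cell indices has bounded mean absolute value, and therefore bounded entropy. That entropy is an upper bound for $|H_n(\pi)-H_n(\nu)|$. Substituting in (25) and (27) completes the proof. ◇

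**Proof of Theorem 2.2.** We first sum the one-period terms of Lemma 2.8 along either chain. By (16), replacing $F_k(Y_{k+1})$ with $F_k(Y_k)$ costs $O(\varepsilon_k^2k\eta_k^5r_k(Y_k))$. By Lemma 2.9 and (16), the expected term for period $k$ is then

$$P_{s_N-s_k}F_k(\hat y)+O(\varepsilon_k^2k^2\eta_k^7).$$

The errors sum to $O(1/n)$, because $\varepsilon_k^2\le2\Theta/n$ and $k^2\eta_k^7=k^{-3/2}(\log k)^{7/2}$. Moreover, by (22),

$$P_{s_N-s_k}Q_k(D)r_k(\hat y)=Q_k(D)r_N(\hat y)=O(\varepsilon_k^4),$$

and these terms also sum to $O(1/n)$. Thus

$$E[f_M(Y_M)]=f_N(Y_N)-\tfrac\kappa8S_n+O(1/n)\quad\text{for the Dual Chain},\tag{28}$$

$$E[\tilde f_M(Y_M)]=\tilde f_N(Y_N)-\tfrac\kappa8S_n+O(1/n)\quad\text{for the Primal Chain}.\tag{29}$$

*Upper bound.* Start the Dual Chain at $\hat y$. It is positive and bounded, and by (15) its product with any wealth process is a martingale. Jensen's inequality and (21) give $V\le f_M$. Hence, for every strategy,

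$$E[U(X_n)]\le E[V(Y_M)]+x_r\hat y\le f_N(\hat y)+x_r\hat y-\tfrac\kappa8S_n+C/n.\tag{30}$$

*Lower bound.* We have $\tau_N=O(n^{-1/2})$. By (8), (22) and (23), $f_N'(\hat y)=-x_r+O(n^{-1/2})$, and $c\le f_N''\le C$ on a fixed neighbourhood of $\hat y$. So there is a point $Y_N=\hat y+O(n^{-1/2})$ with $-f_N'(Y_N)=x_r$, and

$$\tilde f_N(Y_N)=f_N(\hat y)+x_r\hat y+O(1/n).\tag{31}$$

Start the Primal Chain there. The positions (14) are bounded, and the terminal wealth is $X_n=-f_M'(Y_M)$.

We must compare $U(X_n)$ with $\tilde f_M(Y_M)$. Let $V'$ be the right derivative, and put

$$\Gamma(y)=V(y)-yV'(y)=U(-V'(y)).$$

The function $w\mapsto\Gamma(e^w)$ has distributional derivative $-\mu$. Also,

$$-f_M'(y)=E\big[e^{\tilde\ell}\,(-V')(ye^{\tilde\ell})\big],\qquad \tilde f_M(y)=E\big[\Gamma(ye^{\tilde\ell})\big].$$

Jensen's inequality with the weight $e^{\tilde\ell}$ gives

$$\begin{aligned}\tilde f_M(y)-U(-f_M'(y))&\le E\big[(1-e^{\tilde\ell})\big(\Gamma(ye^{\tilde\ell})-\Gamma(y)\big)\big]\\&\le E\big[|1-e^{\tilde\ell}|\;\mu\big([\log y-|\tilde\ell|,\log y+|\tilde\ell|]\big)\big].\end{aligned}$$

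The density of $\tilde\ell$ is at least $c/\varepsilon_0$ on $[-\varepsilon_0,\varepsilon_0]$. Hence $\mu([w-\varepsilon_0,w+\varepsilon_0])\le C\varepsilon_0r_M(e^w)$. Covering a longer interval by such intervals and using Lemma 2.9, we get

$$E\big[\mu([\log Y_M-t,\log Y_M+t])\big]\le C(t+\varepsilon_0)e^{pt},\qquad t\ge0.$$

By (21), it follows that

$$E[\tilde f_M(Y_M)]-E[U(X_n)]\le C\,E\big[|\tilde\ell|(|\tilde\ell|+\varepsilon_0)e^{(p+1)|\tilde\ell|}\big]\le C\varepsilon_0^2.$$

With (29) and (31), this shows that the strategy attains the bound (30) up to $O(1/n)$.

*Conclusion.* By (23),

$$u_n=u(\Theta)-\tau_ND_3v(\hat y)-\tfrac\kappa8S_n+O(1/n).$$

On the uniform grid, $\sum\varepsilon_k^3=\Theta^{3/2}n^{-1/2}$. On the quadratic grid, $\sum\varepsilon_k^3=\frac{4\sqrt2}5\Theta^{3/2}n^{-1/2}+O(n^{-3/2})$. Lemma 2.10 now gives both formulas. ◇

**Proof of Corollary 2.3.** For $s$ near $\Theta$ we have $u(s)=\min_y(P_sV(y)+x_ry)$. By (7), (8) and the implicit function theorem, $u$ has a bounded second derivative there, and $u'(\Theta)=R/2$. The two displayed assertions follow from (9) and Lemma 2.10.

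If $\nu$ has a bounded density, then $\nu_i\le C/\sqrt n$ for all $i$. Hence $H_n(\nu)\ge\frac12\log n-C$, and $\delta_n$ is bounded. ◇

**Proof of Theorem 2.4.** For large $n$, wealth is a martingale under the equivalent measure with density $\prod_j(1-\sqrt{\Delta_j}\,\theta\cdot\xi_j)$. The bounds in (1) therefore hold at all dates once they hold at the last one.

We use an elementary fact. Let $\Phi_n$ be convex functions on an interval. Suppose that, uniformly near an interior point $t_0$,

$$\Phi_n=\Phi+n^{-1/2}\Phi^{(1)}+n^{-1}(\log n)\,\Phi^{(2)}+O(1/n),$$

where $\Phi,\Phi^{(1)},\Phi^{(2)}$ are smooth and $\Phi'(t_0)=0<\Phi''(t_0)$. Then

$$\inf\Phi_n=\Phi_n(t_0)+O(1/n).\tag{32}$$

Indeed, on a fixed neighbourhood of $t_0$,

$$\Phi_n(t)-\Phi_n(t_0)\ge c(t-t_0)^2-Cn^{-1/2}|t-t_0|-C/n.$$

The right side is at least $-C'/n$, and is positive at the ends of the neighbourhood. Convexity extends the lower bound to the whole interval.

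*The Three-Line Case.* Put $L_n(x,\beta)=\sup_hE[U_{x,\beta}(X_n)]-\beta z$. This is convex in $\beta$. Theorem 2.2, applied to $U(X)=X$ on $[x_d,x_u]$, shows that the largest $n$-period mean tends to $\bar z>z$. So Slater's condition holds for large $n$, and Lagrange duality gives

$$m_n(x):=\sup\big\{E[U_{x,0}(X_n)]:E[X_n]\ge z\big\}=\inf_{\beta\ge0}L_n(x,\beta).$$

The function $m_n$ is concave, by joint concavity of $U_{x,0}(X)$ in $(x,X)$. By (2), $-\mathcal C_n=\sup_xm_n(x)$.

Write $\Pi(t,y)=E[(t-yZ)^+]$. For $x_d<x<x_u$ and $\beta>0$, the continuous-time counterpart of $L_n$ is $L(x,\beta)=\min_y\mathcal L(x,\beta,y)$, where

$$\mathcal L=U_{x,\beta}(x_d)+(x_r-x_d)y+(x-x_d)\,\Pi(\beta+\tfrac1\lambda,y)+(x_u-x)\,\Pi(\beta,y)-\beta z.$$

Set

$$\hat y=\frac1{\lambda(a-b)},\qquad \hat\beta=b\hat y.$$

At $(\hat x,\hat\beta,\hat y)$, the equations $\partial_y\mathcal L=0$ and $\partial_x\mathcal L=0$ are the two equations in (4). The equation $\partial_\beta\mathcal L=0$ is $E[\hat X]=z$.

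At this point, the Hessian $\mathcal H$ of $\mathcal L$ in $(\beta,y)$ is a combination, with positive weights, of $(1,-a)^{\otimes2}$ and $(1,-b)^{\otimes2}$. It is therefore positive definite. For $x$ near $\hat x$, the minimizer $(\beta(x),y(x))$ of $\mathcal L(x,\cdot,\cdot)$ is thus smooth in $x$, and $L_{\beta\beta}>0$.

The function $\mathcal L$ is affine in $x$. The vector $\mathbf w=\nabla_{\beta,y}\partial_x\mathcal L$ is nonzero, since its first coordinate is $P(b\le Z\le a)$. Consequently $m(x)=L(x,\beta(x))$ satisfies

$$m'(\hat x)=0,\qquad m''(\hat x)=-\mathbf w^\top\mathcal H^{-1}\mathbf w<0,\qquad m(\hat x)=-\mathcal C(\Theta).$$

Conditions (7) and (8) hold with one constant $A$ for all $(x,\beta)$ near $(\hat x,\hat\beta)$. For these utilities $\nu$ consists of two atoms, so $H_n(\nu)\le\log2$. Theorem 2.2 therefore expands $L_n$ uniformly, with smooth coefficients. Apply (32) to $L_n(x,\cdot)$, uniformly for $x$ near $\hat x$, and then to $-m_n$. This gives

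$$-\mathcal C_n=L_n(\hat x,\hat\beta)+O(1/n).\tag{33}$$

For $U_{\hat x,\hat\beta}$, the measure $\mu$ has mass $(\hat x-x_d)a\hat y$ at $\log(a\hat y)$ and mass $(x_u-\hat x)b\hat y$ at $\log(b\hat y)$. Also $t\,g(\log(t\hat y))=\varphi(d_t)/\sqrt\Theta$. Using $D_3=(D-2)D_2$, we find

$$\Theta R=c_a+c_b,\qquad \Theta^{3/2}D_3v(\hat y)=c_a(d_a-\sqrt\Theta)+c_b(d_b-\sqrt\Theta).$$

Theorem 2.2 and (33) now prove (10) and its version for the quadratic grid.

When $\gamma=0$ and the grid is uniform, Corollary 2.3 shows that the continuous-time function $L$ with parameter $\Theta_n$ equals $L_n+O(1/n)$ near $(\hat x,\hat\beta)$. The argument for (33) applies to it as well, and (6) follows.

*The Two-Line Case.* First omit the return constraint. Then $\beta=0$, and the term containing $x_u$ is absent from $\mathcal L$. At $(\hat x,\hat y)$ we have $\mathcal L_{yy}>0$ and $\mathcal L_{xy}=-E[Z\mathbb I_{\{Z\le a\}}]\ne0$. Hence $m=\min_y\mathcal L$ again satisfies $m'(\hat x)=0>m''(\hat x)$. One application of (32) gives (33), and the stated expansions follow as before.

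It remains to restore the return constraint. Let $X'$ be the wealth of the strategy $h_j=(X'_{j-1}-x_d)e/K$. It stays above $x_d$, and

$$E[X_n']-x_d=(x_r-x_d)\prod_k(1+\varepsilon_k/K)\ge(x_r-x_d)e^{c\sqrt n}.$$

Let $X$ be optimal to within $1/n$ for the problem without return constraint. For large $n$, the mixture $(1-\frac1n)X+\frac1nX'$ has terminal mean at least $z$. Its CVaR is at most $(1-\frac1n)CVaR_\lambda(X_n)-x_d/n$. So the return constraint changes the value by $O(1/n)$. ◇

**Proof of Theorem 2.5.** Let $B$ be the common bound on the densities in $\Psi$. Let $\mathcal U$ be the set of continuous concave functions on $[x_d,x_u]$ that vanish at $x_d$ and have slopes in $[\beta,\beta+B]$. Extend them by $-\infty$, and write $V_U$ for the conjugate of $U$. For $\psi\in\Psi$,

$$\int_0^1q_X\,(\beta+\psi)\,dt=\max_{U\in\mathcal U}\Big(E[U(X)]-\int_0^1V_U(\beta+\psi)\,dt\Big).$$

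Indeed, Fenchel's inequality gives "$\ge$", and equality holds for $U'(x)=\beta+\psi(P(X\le x))$.

The left side is concave in $X$ and affine in $\psi$, and $\Psi$ is compact in $L^1$. By Fan's minimax theorem [4],

$$W_n=\inf_{\psi\in\Psi}\ \sup_{U\in\mathcal U}\Big(u_n(U)-\int_0^1V_U(\beta+\psi)\,dt+\mathrm{pen}(\psi)\Big),\tag{34}$$

where $u_n(U)$ is the value of Step 1. The same formula holds in each continuous-time market.

Condition (7) is uniform on $\mathcal U$. The budget equation has a solution $\hat y$, which satisfies

$$E[Z\mathbb I_{\{\hat yZ<\beta\}}]\le\frac{x_r-x_d}{x_u-x_d}\le E[Z\mathbb I_{\{\hat yZ\le\beta+B\}}].$$

So $\hat y$ stays in a compact subset of $(0,\infty)$. The measure $\mu$ has mass at least $\beta(x_u-x_d)$ in a fixed compact interval, so $R\ge c$. Thus (8) is uniform too. Corollary 2.3 gives

$$u(\Theta_n)-C/n\le u_n\le u(\Theta)+C/n$$

for all $U\in\mathcal U$ with a single constant $C$. Substitution in (34) proves the two inequalities.

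For CVaR, (2) gives $W_n=\sup_{x\in[x_d,x_u]}u_n(U_{x,\beta})$, and the same holds in continuous time. For these utilities $H_n(\nu)\le\log2$. Hence $u_n=u(\Theta_n)+O(1/n)$ uniformly in $x$, which proves the last assertion. ◇

## 4 Future Work

The term of order $1/n$ has not been identified. Binomial option prices oscillate at this order [20], so a limit should not be expected for every shock distribution. Unbounded shocks require a penalty in place of the hard wealth bounds, and our proof does not cover them. For the risk measures (11), we have shown that the number of periods lost is between zero and $(\kappa/4)\log n$, up to an error $O(1/n)$ in value. It remains to find the exact number for each of them.
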